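# How wide can a Gaussian mixture initialization be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Shang showed that a Gaussian mixture with component variance $1/(2LS)$ avoids barren plateaus for a Pauli observable of weight $S$ in a hardware-efficient ansatz with $L$ blocks. We study how far this variance can be raised, for the one-dimensional nearest-neighbour ansatz on $N$ qubits with the all-zero input. For all $S$ and $L$, variance $c/(S+L)$ still gives a constant gradient, using a centre that performs algorithmic cooling. When $S\gg L\log N$, we find the exact order of the largest variance that permits inverse-polynomial gradients. For arbitrary mixtures it is $\Theta(\log N/S)$, independent of the depth. For mixtures centred at Clifford points, such as those of Shi and Shang, it is $\Theta(\log N/W)$, where $W$ is a sum of covering numbers of the observable's support. Here $W=\Theta(N\log 2L)$ for global observables and $W=LS$ for well-separated supports. In this regime the product $LS$ is therefore the true worst-case cost of Clifford centres, and non-Clifford centres remove the factor $L$.

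---

*Introduction.*—Variational quantum algorithms minimize an expectation value over the angles of a quantum circuit. With uniformly random angles, the gradient is often exponentially small [1]. For global observables such barren plateaus appear even at small depth [2].

One remedy is to draw the angles from a narrow distribution. Zhang et al. [3] used Gaussians with variance of order $1/(LS)$, and Wang et al. [4] used reduced intervals. Their gradient bounds decay exponentially in the weight $S$. Shi and Shang [5] removed this decay with a Gaussian mixture model whose centres depend on the observable. At variance $1/(2LS)$ they proved $\mathbb E\|\nabla f\|^2\ge \frac14-\frac1{8L}$.

Subsequent guarantees for global observables also shrink with the volume of the circuit. Park, Kang and Huh [6] use angles of size $O(1/(LN))$. Mhiri et al. [7] obtain patches of radius of order $(LN)^{-1/2}$. The same width appears in the first-moment framework of Kulshrestha et al. [8], which permits shifted centres. Meyer et al. [9] treat small patches around Clifford points. In the other direction, Ref. [7] bounds patches of constant width in circuits with $\Theta(N)$ parameters. These results do not decide whether the product $LS$ is necessary.

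The width matters because it measures how much randomness an initialization retains, and how precisely its centre must be specified. In this letter we prove three results for the one-dimensional ansatz.

1. The product $LS$ can be replaced by the sum $S+L$, for every Pauli observable and every depth.
2. When $S\gg L\log N$, the resulting width is optimal up to a constant for inverse-polynomial gradients, whatever centres and weights the mixture uses.
3. In the same regime, Clifford centres obey a different sharp law, set by the geometry of the support. For well-separated supports they cannot improve on the scaling $LS$.

The construction uses majority voting [10,11] and reversible algorithmic cooling [12]. Entropy removal by resets or dissipation has been used against barren plateaus before [13,14]. Here the ansatz is unchanged and unitary, and only the centre of the Gaussian is chosen.

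*Notations and framework.*—There are $N\ge3$ qubits on a line or a ring. Let $\mathsf{CZ}$ be the product of controlled-$Z$ gates on all neighbouring pairs. The ansatz is

$$U(\theta)=B_L\cdots B_1,\qquad B_l=\Big(\bigotimes_{n=1}^N R_y(\theta_{2l,n})R_x(\theta_{2l-1,n})\Big)\mathsf{CZ}.$$

The observable $O=o_1\otimes\cdots\otimes o_N$ is a Pauli string with support $T$ and weight $S=|T|\ge1$. The cost is $f(\theta)=\langle\mathbf 0|U^\dagger OU|\mathbf 0\rangle$.

A *mixture of width $\sigma$* is the law of $\theta=\mu+\sigma\xi$. Here $\xi$ is standard normal in $\mathbb R^{2LN}$, and the centre $\mu$ is any random vector independent of $\xi$. This includes every Gaussian mixture whose component covariances are at least $\sigma^2I$.

The mixture is *Clifford-centred* if every coordinate of $\mu$ is a multiple of $\pi/2$. The mixtures of Ref. [5] are of this kind, apart from angles that do not affect $f$. Define

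$$\Gamma(\sigma)=\sup\mathbb E\|\nabla f\|^2$$

over all mixtures of width $\sigma$, and define $\Gamma_{\rm Cl}(\sigma)$ in the same way over Clifford-centred ones.

Let $n_t(T)$ be the least number of intervals of $\{1,\dots,N\}$, each of length at most $t$, that cover $T$. Put

$$W=W(T)=\sum_{t=1}^L n_t(T).$$

Throughout, $c$ and $C$ denote positive absolute constants.

*Main results.*—We begin with the construction.

**Theorem 1.** *Suppose $\sigma^2L\le c$. For every Pauli string $O$ of weight $S$ there are a deterministic centre $\mu$ and an angle $\theta_j$ such that*

$$\mathbb E\,\partial_jf(\mu+\sigma\xi)\ \ge\ e^{-C\sigma^2(S+L)}.$$

*In particular, $\Gamma(\sigma)\ge e^{-2C\sigma^2(S+L)}$.*

Take $\sigma^2=c'/(S+L)$ with a small enough constant $c'$. Then $\mathbb E\,\partial_jf\ge0.99$. Since $|\partial_jf|\le1$, this derivative is at least $0.9$ with probability at least $0.9$.

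*Proof outline.* On average, the Gaussian perturbations act as random Pauli faults. An idle qubit is flipped with probability $O(\sigma^2L)$, and a parity of $S$ such qubits is what produces the scale $LS$. A non-Clifford gate can make the observable read a majority instead of a parity. Voting within triples lowers the error per vote to $O(\sigma^2+\sigma^4L^2)$. To handle all $\sigma^2L\le c$, we first cool eleven interleaved registers and then vote across them. Complete proofs of all three theorems are in the Supplemental Materials.

The next theorem limits every choice of centres.

**Theorem 2.** *For all $N,L,O$ and $\sigma>0$,*

$$\Gamma(\sigma)\le4LN\exp\big(-c\min\{\sigma^2S,\ S/L\}\big).$$

*Proof outline.* The number $f^2$ is the probability that the echo circuit $U^\dagger OU$ returns $|\mathbf 0\rangle$. It is at most a product of local return probabilities. The Gaussian Poincaré inequality shows that each anticommuting rotation lowers a local return probability by order $\sigma^2$, until the loss becomes constant.

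For Clifford centres, $W$ takes the place of $S$.

**Theorem 3.** *For all $N,L,O$ and $\sigma>0$,*

$$e^{-C\sigma^2W}\le\Gamma_{\rm Cl}(\sigma)\le4LN\exp\big(-c\min\{\sigma^2W,\ S/L\}\big).$$

*Proof outline.* Propagate $O$ backwards through $t$ Clifford blocks. By locality, its weight remains $\Omega(n_t(T))$. Merging its factors along a dyadic hierarchy attains this weight at all depths simultaneously.

**Corollary.** *Consider a sequence of instances with $S/(L\log N)\to\infty$. Then*

$$\Gamma(\sigma)\ge N^{-O(1)}\iff\sigma^2=O\Big(\frac{\log N}{S}\Big),$$

$$\Gamma_{\rm Cl}(\sigma)\ge N^{-O(1)}\iff\sigma^2=O\Big(\frac{\log N}{W}\Big).$$

*Proof.* Eventually $L\le S\le N$, so the prefactor $4LN$ is polynomial. Since $S/L\gg\log N$, the upper bounds give both forward implications. If $\sigma^2=O(\log N/S)$, then $\sigma^2L\to0$ and Theorem 1 applies. The remaining implication is the lower bound in Theorem 3. ∎

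*Examples.*—Table I evaluates the Corollary for two supports.

**Table I.** Order of the largest variance with inverse-polynomial gradients, when $S\gg L\log N$.

| Support | $W$ | Clifford centres | Arbitrary centres |
|---|---|---|---|
| All $N$ qubits | $\Theta(N\log 2L)$ | $\log N/(N\log 2L)$ | $\log N/N$ |
| $S$ qubits, mutual distances $\ge L$ | $LS$ | $\log N/(LS)$ | $\log N/S$ |

At a fixed width, the two classes can differ by a stretched exponential. Take $L\asymp N^{1/3}$ and $S\asymp N^{2/3}$ qubits spaced $L$ apart, with $\sigma^2=c'/(S+L)$. Theorem 1 gives a constant gradient. Every Clifford-centred mixture of that width has $\mathbb E\|\nabla f\|^2\le e^{-\Omega(N^{1/3})}$.

*Conclusion.*—For the one-dimensional ansatz, the variance $1/(2LS)$ can be raised to $c/(S+L)$. When $S\gg L\log N$, the weight alone determines the largest variance with inverse-polynomial gradients, and in general only non-Clifford centres attain it. Theorem 1 also extends to linear combinations of Pauli strings, as shown in Section VI below.

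We do not claim matching bounds outside the regime $S\gg L\log N$, and the constants in the cooling circuit are large. As in Ref. [5], the results concern the gradient at initialization and do not imply that training converges.

---

# Supplemental Materials

## I. Preliminaries

Distances are measured along the line or ring. Conjugation by one block enlarges a support by at most one site in each direction.

**Averaging one angle.** For a Pauli string $P$ and a standard normal scalar $\xi$,

$$\mathbb E\,e^{-i\sigma\xi P/2}\rho\, e^{i\sigma\xi P/2}=(1-p)\rho+pP\rho P,\qquad p=\frac{1-e^{-\sigma^2/2}}2\le\frac{\sigma^2}4. \tag{S1}$$

This map fixes operators that commute with $P$. It multiplies operators that anticommute with $P$ by $e^{-\sigma^2/2}$.

At a Clifford centre $\mu$, call a rotation *active* if its generator anticommutes with $O$ propagated backwards to that point through $U(\mu)$. Suppose there are $a$ active rotations and $U(\mu)^\dagger OU(\mu)$ is a product of $Z$'s up to sign. Then (S1) gives

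$$|\mathbb Ef(\mu+\sigma\xi)|=e^{-\sigma^2a/2}. \tag{S2}$$

**From values to gradients.** For $n\in T$, let $j(n)$ index the last $R_y$ on qubit $n$ if $o_n\in\{X,Z\}$, and the last $R_x$ if $o_n=Y$. As a function of this angle, $f$ is a linear combination of a sine and a cosine. Hence

$$\partial_{j(n)}f(\theta)=f(\theta+\tfrac\pi2e_{j(n)}),\qquad f(\theta+\pi e_{j(n)})=-f(\theta). \tag{S3}$$

Shifting one coordinate of the centre by $\pm\pi/2$ therefore turns a lower bound on $|\mathbb Ef|$ into the same bound on $\mathbb E\,\partial_{j(n)}f$.

For every angle, the parameter-shift rule gives $\partial_jf(\theta)=\frac12[f(\theta+\frac\pi2e_j)-f(\theta-\frac\pi2e_j)]$. Conditioning on the centre, we obtain

$$\Gamma(\sigma)\le2LN\sup_\mu\mathbb Ef(\mu+\sigma\xi)^2. \tag{S4}$$

These shifts preserve Clifford centres. So (S4) also holds for $\Gamma_{\rm Cl}$, with the supremum taken over Clifford $\mu$.

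**Moves.** Pair the blocks, starting from the output, and cancel the two $\mathsf{CZ}$ layers in each pair as in Ref. [6]. If $L$ is odd, the unpaired $\mathsf{CZ}$ acts trivially on $|\mathbf 0\rangle$. The ansatz becomes a product of rotations generated by

$$X_n,\quad Y_n,\quad Z_{n-1}X_nZ_{n+1},\quad Z_{n-1}Y_nZ_{n+1}, \tag{S5}$$

with missing neighbours omitted. At zero angles this product is the identity.

A *move* is a rotation $e^{-i\phi P/2}$, where $P$ has weight one or three and lies in a triple of consecutive qubits. Single-qubit Clifford gates convert $ZXZ$ into any string of weight three. Thus a bounded number of block pairs executes any move, using only generators supported in its triple. Moves on disjoint triples run in parallel. If $\phi$ is a multiple of $\pi/2$, so are all the angles used, and we call the move *Clifford*.

## II. Technical lemmas

**Lemma 1 (swaps and sweeps).**

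*(a) Up to a phase, a swap of two neighbours in a triple is a product of four Clifford moves on that triple.*

*(b) On an interval of $\ell\ge3$ qubits, $O(\ell)$ Clifford moves conjugate any given nonidentity Pauli string to one of weight one or two. The parity of the weight is preserved. Between moves, the weight exceeds its initial value by at most two.*

*Proof.* (a) Since $XX+YY+ZZ=2\,\mathrm{SWAP}-I$,

$$e^{-\frac{i\pi}4(X_1X_2+Y_1Y_2+Z_1Z_2)Z_3}=-i\,\mathrm{SWAP}_{12}\,Z_3e^{i\pi Z_3/4}.$$

The left side is three commuting moves. One more move removes the factor on qubit 3.

(b) Suppose the string $Q$ is nontrivial at a site $a$ of a triple. Choose a weight-three string $P$ that differs from $Q$ at $a$, and agrees with $Q$ at each other site of the triple where $Q$ is nontrivial. Then $P$ and $Q$ anticommute, so conjugation by $e^{-i\pi P/4}$ sends $Q$ to $\pm iPQ$. This toggles the other two sites in the support.

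The following changes of support pattern are therefore available:

$$111\to010,\qquad110\to011,\qquad101\to011,\qquad100\to111\to010.$$

Each clears the first site without increasing the final weight. Apply them from left to right along the interval. ∎

For an odd number of qubits, let $\mathrm{Maj}$ be the diagonal operator equal to $+1$ when most bits are $0$, and to $-1$ otherwise.

**Lemma 2 (voting and cooling).** *Let $m\ge3$ be odd. Each of the following $m$-qubit unitaries can be chosen as a product of $2^{O(m)}$ Pauli rotations of weight one or three, not necessarily on adjacent qubits.*

*(a) A unitary $\mathsf V$ that permutes basis states up to phases and satisfies $\mathsf V^\dagger Z_1\mathsf V=\mathrm{Maj}$.*

*(b) For $m\ge17$, a unitary that sends every basis state with at most $m/10$ ones to a basis state, up to a phase, in which $(m+1)/2$ prescribed qubits are $0$.*

*Proof.* (a) The projector $\Lambda=\frac12(I-Z_1\mathrm{Maj})$ commutes with $X^{\otimes m}$. Set

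$$\mathsf V=\exp\big(\tfrac{i\pi}2X^{\otimes m}\Lambda\big)=(I-\Lambda)+iX^{\otimes m}\Lambda .$$

This gate flips all bits exactly when the first bit disagrees with the majority. Thus $\mathsf V^\dagger Z_1\mathsf V=Z_1(I-2\Lambda)=\mathrm{Maj}$.

Because $\Lambda$ is diagonal and commutes with $X^{\otimes m}$, it is a real combination of products of an even number of $Z$'s. Hence $X^{\otimes m}\Lambda$ is a real combination of at most $2^{m-1}$ commuting Pauli strings of odd weight $m$. By Lemma 1(b), a rotation about each of these strings takes $O(m)$ moves.

(b) Label one prescribed qubit as qubit 1 and apply $\mathsf V$. The inputs in question become distinct basis states whose first bit is $0$. By the binary entropy bound, there are at most $2^{0.47m}\le2^{(m-1)/2}$ of them. Some permutation of the basis of the other $m-1$ qubits therefore clears the remaining $(m-1)/2$ prescribed qubits.

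Every unitary on $m-1$ qubits is a product of $2^{O(m)}$ one-qubit gates and CNOTs [15]. Up to a phase, it is therefore a product of $2^{O(m)}$ Pauli rotations of weight one or two. Multiply each weight-two generator by $Z_1$. This does not change its action while qubit 1 is in $|0\rangle$. ∎

The next lemma is a standard induction in the style of the Lovász local lemma. Ref. [16] uses a similar argument for shallow circuits.

**Lemma 3 (products of signs).** *Let random signs $s_v$ be indexed by the vertices of a path or cycle. Suppose that two disjoint families are independent whenever no edge joins their index sets. There is an absolute $\epsilon_0>0$ such that, if $\epsilon_v:=\Pr[s_v=-1]\le\epsilon_0$ for all $v$, then*

$$\mathbb E\prod_vs_v\ge\exp\Big(-1000\sum_v\epsilon_v\Big).$$

*Proof.* Put $z(D)=\mathbb E\prod_{v\in D}s_v$, and take $\epsilon_0\le1/1000$. We prove by induction on $|D|$ that

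$$z(D)\ge(1-500\epsilon_v)\,z(D\setminus v)>0\qquad(v\in D).$$

Write $s_u=1-2\eta_u$ with $\eta_u\in\{0,1\}$, and expand the product. Group the terms that contain $\eta_v$ by the connected component $K$ of $v$ in their index set. If $K^+$ denotes $K$ together with its neighbours, independence gives

$$z(D)-z(D\setminus v)=\sum_{\substack{v\in K\subseteq D\\K\text{ connected}}}(-2)^{|K|}\,\mathbb E\Big[\prod_{u\in K}\eta_u\Big]\,z(D\setminus K^+).$$

There are at most $k$ such sets of size $k$. Each contains $\lceil k/3\rceil$ pairwise nonadjacent vertices including $v$, so its expectation is at most $\epsilon_v\epsilon_0^{\lceil k/3\rceil-1}$. By induction, $0<z(D\setminus K^+)\le2^{k+1}z(D\setminus v)$.

The right side therefore has absolute value at most

$$\epsilon_v\,z(D\setminus v)\sum_{k\ge1}k\,2^{2k+1}\epsilon_0^{\lceil k/3\rceil-1}.$$

The last sum is $456+O(\epsilon_0)$, which is at most $500$ for small $\epsilon_0$. This completes the induction. Finally, use $1-y\ge e^{-2y}$ for $0\le y\le1/2$. ∎

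For the upper bounds, fix a deterministic centre $\mu$ and put $A=U^\dagger OU$. Let $\mathbb E_J$ average over the angles in a set $J$. Call $J$ *damping* if

$$\|\mathbb E_JA\|\le e^{-\sigma^2|J|/2}$$

for all values of the other angles. Cut the qubits into consecutive *cells* of length $L$, with the last cell possibly shorter.

**Lemma 4 (local losses accumulate).** *Let $\sigma\le1$. Suppose that for each cell $I$ there are damping sets of every size up to $w_I$, consisting of angles on qubits within distance $2L$ of $I$. Then*

$$\mathbb Ef^2\le\exp\Big(-\frac1{432}\sum_I\min\{1,\sigma^2w_I\}\Big).$$

*Proof.* The operator $A$ is Hermitian and unitary. Put $|\chi\rangle=A|\mathbf 0\rangle$, so that $f^2=|\langle\mathbf 0|\chi\rangle|^2$ is an output probability, as in Ref. [16]. Let $\Pi_I$ project onto the all-zero state of the qubits within distance $4L$ of $I$, and set $q_I=\|\Pi_I\chi\|^2$.

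*One cell.* We drop the subscript $I$. Consider an angle $\theta_j$ on a qubit within distance $2L$ of the cell. Let $G$ be its generator propagated back to the input, and put $G'=AGA$. Then

$$\partial_jA=\tfrac i2[G,A],\qquad\partial_j\chi=\tfrac i2(G-G')\chi.$$

Both $G$ and $G'$ are Hermitian unitaries supported within distance $2L$ of that qubit. For $G'$, this holds because $UGU^\dagger$ is the generator propagated to the output, and conjugation by $O$ preserves supports. Consequently

$$\Pi(G-G')\Pi=\big(\langle\mathbf 0|G|\mathbf 0\rangle-\langle\chi|G|\chi\rangle\big)\Pi.$$

On the qubits tested by $\Pi$, the reduced state of $\chi$ has overlap $q$ with the all-zero state. The two states thus differ by at most $2\sqrt{1-q}$ in trace norm, which bounds the scalar above. Also $\|\Pi(G-G')(I-\Pi)\chi\|\le2\sqrt{1-q}$. Adding these bounds gives

$$\|\partial_j\Pi\chi\|^2\le4(1-q). \tag{S6}$$

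Take a damping set $J$ of size $\min\{w,\lfloor\sigma^{-2}\rfloor\}$, and put $x=\sigma^2|J|$. Then $\frac12\min\{1,\sigma^2w\}\le x\le1$.

The Gaussian Poincaré inequality states that $\mathrm{Var}_J\,h\le\sigma^2\sum_{j\in J}\mathbb E_J|\partial_jh|^2$. Apply it to each coordinate of $\Pi\chi$ and use (S6):

$$\mathbb E_Jq\le\|\mathbb E_J\Pi\chi\|^2+4x\,\mathbb E_J(1-q)\le e^{-x}+4x\,\mathbb E_J(1-q).$$

Thus $\mathbb E_J(1-q)\ge(1-e^{-x})/(1+4x)\ge x/8$. Averaging over the remaining angles gives

$$\mathbb Eq_I\le\exp\big(-\min\{1,\sigma^2w_I\}/16\big). \tag{S7}$$

*Many cells.* The operator $A\Pi_IA$ is supported within distance $6L$ of $I$, and it depends only on angles in that region. For a family $\mathcal C$ of cells at mutual distances greater than $12L$,

$$f^2\le\langle\mathbf 0|\prod_{I\in\mathcal C}A\Pi_IA|\mathbf 0\rangle=\prod_{I\in\mathcal C}q_I,$$

and the factors are independent. Each cell lies within distance $12L$ of at most 26 others. Greedy colouring therefore splits the cells into 27 such families. Apply (S7) to the family with the largest sum of $\min\{1,\sigma^2w_I\}$. ∎

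## III. Proof of Theorem 1

By (S3), it suffices to find a centre with $|\mathbb Ef|\ge e^{-C\sigma^2(S+L)}$. Put $M=\min\{S,L\}$, and let $M_0$ be a sufficiently large constant.

Suppose first that $M\le M_0$. As in Ref. [5], use the last block to turn every nonidentity factor of $O$ into $\pm Z$, and centre all other angles at zero. At most $2LS\le2M_0(S+L)$ rotations are active, so (S2) proves the claim. From now on, assume $M>M_0$.

**Layout.** A *row* consists of 11 consecutive qubits, and a *window* consists of four consecutive rows. Divide the qubits into windows. Append the fewer than 44 leftover qubits to the last window, without assigning them to rows.

Let $k=\lfloor\delta\log_2M\rfloor$, where $\delta$ is a small constant fixed below. Group the windows into *segments*, each containing between $k$ and $2k$ consecutive windows. This is possible because $N\ge M>M_0$.

Consider a segment with $k'$ windows. For $r=1,\dots,11$, its $r$th *register* consists of the $r$th qubit of every row except the last. Each register has odd size $m=4k'-1$. Its *target qubits* are those in the first two rows of each window, and there are $2k'=(m+1)/2$ of them.

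**The centre.** The circuit has three stages, with all segments working in parallel.

1. *Idling.* All angles are centred at zero.
2. *Cooling.* Apply Lemma 2(b) to each register, with its target qubits prescribed. Within a segment, execute this as a sequence of *steps*. Each step is either a swap of neighbours or a move on qubits of one register that have been brought together. At the end, return all qubits to their original positions.
3. *Voting.* In each window that meets $T$, apply a unitary that conjugates the window's part of $O$ into $\mathrm{Maj}$ on the first row, or into the product of $\mathrm{Maj}$ on the first two rows.

Stage 3 takes a bounded number of blocks. Indeed, Lemma 1 and single-qubit moves reduce the window's part of $O$ to $Z$ on the first qubit of one or both of these rows. Lemma 2(a) then replaces each $Z$ by the majority of its row.

Stage 2 takes $2^{O(k)}$ blocks. Choose $\delta$ so that its duration, and the number of its rotations touching any one segment, are both at most $\sqrt M$. Since $\sqrt M+O(1)\le L$, the last two stages fit in the ansatz. Stage 1 occupies the remaining blocks.

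**Faults.** By (S1), $\mathbb Ef$ is the expectation of $O$ in this circuit when each generator in (S5) is applied independently, as a *fault*, with probability $p$ after its rotation.

Measure the part of $O$ in each segment $b$, and call the outcome $s_b$. Then $\mathbb Ef=\mathbb E\prod_bs_b$. Faults are Pauli strings, so conditional on them the circuit is a tensor product over segments. Each fault touches only one segment or two adjacent ones. The signs $s_b$ therefore satisfy the independence assumption of Lemma 3.

Let $S_b$ be the number of support qubits in segment $b$. If $S_b=0$, then $s_b=1$. Otherwise, consider three bad events.

(i) *Some register has more than $m/10$ ones after stage 1.* Each generator in (S5) flips exactly one bit. After stage 1, the bits are therefore independent, and each is $1$ with probability at most $u:=\sigma^2L/2$. For large $M$ we have $m\ge\max\{20,\delta\log_2M\}$. Choose $c$ so small that $2u^{1/20}\le2^{-1/\delta}$. The event then has probability at most

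$$11\cdot2^mu^{m/10}\le11u\,(2u^{1/20})^m\le11u/M.$$

(ii) *At least two faults touch the segment during stage 2.* This has probability at most $(p\sqrt M)^2\le\sigma^4L\le\sigma^2$.

(iii) *During stage 3, a fault touches a window of this segment that meets $T$.* This has probability $O(\sigma^2S_b)$.

Suppose none of these events occurs. Stage 2 then contains at most one fault touching the segment. That fault acts on at most three qubits, and the step in which it occurs acts on one triple. Commuting it to the end of that step gives a unitary on at most five qubits. These belong to at most five registers.

Every later step either permutes qubits or acts within one register. At least six registers therefore finish exactly as they would without the fault, with all their target qubits in $|0\rangle$. Every target row then has at least six zeros among its eleven qubits, so its majority is $+1$. Stage 3 gives $s_b=1$.

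We have shown that every segment meeting $T$ satisfies

$$\epsilon_b:=\Pr[s_b=-1]\le C_1\sigma^2\,(S_b+L/M),$$

where $C_1$ is absolute. Since $S_b=O(\log M)\le L$, we have $\epsilon_b\le2C_1c$. Decrease $c$ so that this is at most $\epsilon_0$.

At most $S$ segments meet $T$, and $SL/M=\max\{S,L\}$. Hence

$$\sum_b\epsilon_b\le2C_1\sigma^2(S+L).$$

Lemma 3 now gives $\mathbb Ef\ge e^{-2000C_1\sigma^2(S+L)}$. ∎

## IV. Proof of Theorem 2

A mixture of width $\sigma>1$ is also a mixture of width $1$, and the claimed bound is the same for both. So assume $\sigma\le1$, and fix any centre.

The rotations of the last block conjugate the factors of $O$ separately. By (S1), averaging over $\theta_{j(n)}$ replaces that angle by its centre and multiplies $A$ by $e^{-\sigma^2/2}$. Every subset of $\{j(n):n\in T\}$ is therefore damping.

Apply Lemma 4 with $w_I=|T\cap I|$. Since $w_I\le L$,

$$\sum_I\min\{1,\sigma^2w_I\}\ge S\min\{\sigma^2,1/L\}.$$

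The theorem follows from (S4). ∎

## V. Proof of Theorem 3

Say that block $L+1-t$ has *depth* $t$. At a Clifford centre, let $P_t$ be $O$ propagated backwards through the last $t-1$ blocks, and let $|P_t|$ be its weight.

**Lower bound.** Work backwards from the output in rounds $k=2,3,\dots$. In round $k$, cut $\{1,\dots,N\}$ into consecutive intervals of length $2^k$, with the last possibly shorter. Apply Lemma 1(b) in parallel to all intervals of length at least three on which the current string is nontrivial. Pad the round to exactly $d2^k$ blocks, where $d$ is an even constant.

Each interval starts its round with weight at most four, and ends with weight at most two. Only intervals that meet $T$ carry any weight, and there are at most $2n_{2^k}(T)$ of them. Executing a move, or passing through one $\mathsf{CZ}$ layer, changes these weights by at most a constant factor. Thus $|P_t|=O(n_{2^k}(T))$ throughout round $k$.

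In this round $t\le2d\cdot2^k$, so $n_{2^k}(T)\le2d\,n_t(T)$. Hence $|P_t|=O(n_t(T))$ for every $t$.

Stop after $L-1$ blocks, even in the middle of a move. Use the rotations of block 1 to turn each remaining nonidentity factor into $\pm Z$. The number of active rotations is at most $2\sum_t|P_t|=O(W)$. Equations (S2) and (S3) give the lower bound.

**Upper bound.** The case $\sigma>1$ follows from Theorem 2. If $N<3L$, then $S/L<3$, and the claim follows from $\Gamma\le2LN$ for small $c$. So assume $\sigma\le1$ and $N\ge3L$. On the ring, distances within a cell then agree with distances on the line.

Fix a Clifford centre and write

$$U(\mu+\sigma\xi)=\Big(\prod_je^{-i\sigma\xi_jQ_j/2}\Big)U(\mu).$$

Here $Q_j$ is the $j$th generator propagated to the output through the centre circuit, and later gates stand further left. Each $Q_j$ is a signed Pauli string. It anticommutes with $O$ exactly when rotation $j$ is active.

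For a cell $I$, let $\Delta_I$ contain, at each depth $t$, the rotations within distance $2L-t$ of $I$. Suppose a factor in $\Delta_I$ has depth $t$, and a factor outside $\Delta_I$ stands to its left and has depth $t'\le t$. Their qubits are more than $t-t'$ apart, so the factors commute. We may therefore move all factors in $\Delta_I$ to the left end, preserving their order.

Let $J$ consist of the first several active rotations of $\Delta_I$ in this order. Conjugate $O$ by the factors one at a time. Each inactive factor leaves it unchanged. Each factor in $J$, after averaging, multiplies it by $e^{-\sigma^2/2}$. Once $J$ has been passed, only a unitary conjugation remains. Thus $J$ is damping, and we may take $w_I$ to be the number of active rotations in $\Delta_I$.

We now count these rotations. On every qubit in the support of $P_t$, at least one rotation at depth $t$ is active. It is $R_y$ if the factor is $X$ or $Z$, and $R_x$ if the factor is $Y$. Moreover, every point of $T$ lies within distance $t-1$ of the support of $P_t$, since forward propagation recovers $O$.

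Choose a maximal subset of $T\cap I$ with mutual distances at least $2t$. By maximality, the balls of radius $2t-1$ around its points cover $T\cap I$. It therefore has at least $n_t(T\cap I)/4$ points. These points give distinct active rotations at depth $t$, within distance $t-1\le2L-t$ of $I$. Summing over $t$ gives

$$w_I\ge W(T\cap I)/4.$$

Put $h_L=\sum_{t\le L}1/t$. The definition of the covering numbers gives

$$W(T\cap I)\le2Lh_L,\qquad\sum_IW(T\cap I)\ge W\ge Sh_L.$$

Consequently

$$\sum_I\min\{1,\sigma^2w_I\}\ge\frac W4\min\Big\{\sigma^2,\frac1{2Lh_L}\Big\}\ge\frac18\min\{\sigma^2W,\ S/L\}.$$

Lemma 4 and (S4) complete the proof. ∎

## VI. Remark on linear combinations

Let $H=\sum_Pc_PP$ be a real combination of distinct nonidentity Pauli strings, and write $f_H=\sum_Pc_Pf_P$ for its cost. Cross terms can be removed by mixing over shifts of the last block, an idea taken from Ref. [5].

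Let $(a,b)$ be the last $R_x$ and $R_y$ angles on one qubit. Up to a phase, the map $(a,b)\mapsto(a,b+\pi)$ appends $Y$ to the circuit, and $(a,b)\mapsto(a+\pi,-b)$ appends $X$. Every Pauli string $Q$ thus gives an isometry $\tau_Q$ of parameter space with $f_P\circ\tau_Q=\pm f_P$. The sign records whether $P$ and $Q$ commute.

For uniformly random $Q$, the signs of distinct strings are orthogonal. Also, $\tau_Q(\mu+\sigma\xi)$ is a mixture of width $\sigma$. Under this mixture,

$$\mathbb E\|\nabla f_H\|^2=\sum_Pc_P^2\,\mathbb E\|\nabla f_P(\mu+\sigma\xi)\|^2.$$

Choose $\mu$ by Theorem 1 for any one term $P$. Whenever $\sigma^2L\le c$, this gives

$$\mathbb E\|\nabla f_H\|^2\ge c_P^2\,e^{-2C\sigma^2(|P|+L)}.$$

## References

[1] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, Nat. Commun. **9**, 4812 (2018).

[2] M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles, Nat. Commun. **12**, 1791 (2021).

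[3] K. Zhang, L. Liu, M.-H. Hsieh and D. Tao, *Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits*, arXiv:2203.09376.

[4] Y. Wang, B. Qi, C. Ferrie and D. Dong, *Trainability enhancement of parameterized quantum circuits via reduced-domain parameter initialization*, arXiv:2302.06858.

[5] X. Shi and Y. Shang, *Avoiding barren plateaus via Gaussian Mixture Model*, arXiv:2402.13501.

[6] C.-Y. Park, M. Kang and J. Huh, *Hardware-efficient ansatz without barren plateaus in any depth*, arXiv:2403.04844.

[7] H. Mhiri et al., *A unifying account of warm start guarantees for patches of quantum landscapes*, arXiv:2502.07889.

[8] A. Kulshrestha et al., *Exponentially many initializations to avoid barren plateaus*, arXiv:2606.18515.

[9] S. Meyer, F. Scala, F. Tacchino and A. Lucchi, *Gradient scalability and Taylor surrogation of quantum cost landscapes*, arXiv:2507.06344.

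[10] J. von Neumann, *Probabilistic logics and the synthesis of reliable organisms from unreliable components*, in Automata Studies (1956).

[11] D. Aharonov, M. Ben-Or, R. Impagliazzo and N. Nisan, *Limitations of noisy reversible computation*, arXiv:quant-ph/9611028.

[12] L. J. Schulman and U. V. Vazirani, *Molecular scale heat engines and scalable quantum computation*, STOC (1999).

[13] A. Deshpande et al., *Dynamic parameterized quantum circuits: expressive and barren-plateau free*, arXiv:2411.05760.

[14] E. Zapusek, I. Rojkov and F. Reiter, *Scaling quantum algorithms via dissipation: avoiding barren plateaus* (2025).

[15] A. Barenco et al., Phys. Rev. A **52**, 3457 (1995).

[16] S. Bravyi, D. Gosset and R. Movassagh, *Classical algorithms for quantum mean values*, Nat. Phys. **17**, 337 (2021).
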